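# History or Explosion: Lower Bounds for Training GNNs with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a deep graph neural network (GNN) is expensive when its node embeddings do not fit on the device. General convergent methods either expand neighborhoods recursively, at a cost exponential in depth, or read *historical values* from host storage, as Local Message Compensation (LMC) does. We prove that one of these costs is unavoidable. Consider any bounded-degree graph on $n$ nodes that cannot be split into clusters of size at most $M$ without cutting $\Omega(n)$ edges. Suppose that the device holds a small constant times $Md$ bits, where $d$ is the embedding dimension. For at least logarithmic width and depth $L$, every randomized algorithm that finds $\varepsilon$-stationary points of all smooth GNNs must load $\Omega(MdL\varepsilon^{-2})$ bits of history or make $\min\{M\varepsilon^{-2}2^{\Omega(L)},2^{\Omega(d)}\}$ local evaluations. The algorithm may sample, compress and compensate messages in any way. We also prove an unconditional tradeoff for computing the exact loss or gradient of the standard GELU graph convolutional network, even when all elementary functions are free. On almost all regular graphs of large degree, the base of the exponential is at least a constant times the smaller of the degree and $nd/S$, where $S$ is the device memory.

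## 1 Introduction

The embedding of a node in an $L$-layer GNN depends on its $L$-hop neighborhood. There are three standard ways to supply this information. Full-batch training keeps the embeddings of all nodes on the device. Recursive methods recompute them on demand, which leads to *neighbor explosion*. History-based methods keep them on the host and load them when needed.

Shi, Liang and Wang (2023) showed that the third approach makes subgraph-wise sampling convergent. Their method, LMC, replaces the messages entering a mini-batch by historical values in both passes. The price is host traffic proportional to the number of boundary nodes, the width and the depth. Later work reduces this price by caching selected embeddings (Huang et al., 2023) or by predicting outside messages from inside ones (Shi et al., 2025).

This raises a basic question. *Can a general training method converge with small device memory, little history and no neighbor explosion?* The size of the unrolled computation tree does not settle it. The network has only $nL$ distinct embeddings, and an algorithm may store sketches, partial sums or any other encoding of them. It may also reuse work across iterations, and it need not compute an accurate gradient at any time.

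In this paper, we answer the question negatively for every bounded-degree graph on which clustering must discard a constant fraction of the messages.

First, we show that the messages missing from a *time window* of the computation have rank bounded by the information entering that window. This yields a tradeoff among memory, history and recomputation (Theorem 1). Second, we construct smooth GNNs for which the tradeoff must be paid $\Omega(\varepsilon^{-2})$ times during training (Theorem 2). On expanders, the resulting history bound matches gradient descent with offloading, up to constants and word length. Third, we prove the tradeoff without a black box, for exact computation of the GELU graph convolutional network (Theorem 3). Finally, we show that on almost all regular graphs with small device memory, the base of the explosion is proportional to the degree (Theorem 4).

## 2 Related Work

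**Sampling Methods.** GraphSAGE (Hamilton et al., 2017) samples neighbors recursively. Cluster-GCN (Chiang et al., 2019) and GraphSAINT (Zeng et al., 2020) restrict all layers to a sampled subgraph. Sato et al. (2019) study how many graph queries are needed to approximate a fixed-depth GNN. In our model, reading the graph and its features is free.

**Historical Values.** VR-GCN (Chen et al., 2018) and GAS (Fey et al., 2021) store embeddings. LMC also stores backward variables and has an $O(\varepsilon^{-6})$ iteration bound. Wang et al. (2023) extend it to recurrent GNNs. TOP (Shi et al., 2025) obtains $O(\varepsilon^{-4})$ iterations without historical embeddings, under a message invariance assumption. These works give upper bounds. We know of no earlier proof that history is necessary for GNN training.

**Pebbling and Memory-Hard Functions.** The closest lower bounds are exponential pebbling tradeoffs for stacked graphs (Paul and Tarjan, 1978; Lengauer and Tarjan, 1982), particularly stacked expanders (Ren and Devadas, 2016). We borrow their recursive subdivision of time, and the division into phases of Hong and Kung (1981). Encoding arguments transfer pebbling bounds to the exact evaluation of random hash functions (Dwork et al., 2005; Dziembowski et al., 2011). Such arguments also cover bandwidth costs and XOR aggregation (Blocki et al., 2018, 2019), and our Lemma 4 is of this kind. Our contributions are the rank formulation on arbitrary poorly clusterable graphs, the bound for approximate smooth optimization, and the bound for an explicit network.

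**Optimization and Algebraic Lower Bounds.** We use the hard objective of Carmon et al. (2020), with smooth gates in the manner of Arjevani et al. (2023). Marsden et al. (2022) prove polynomial memory–query tradeoffs in the dimension of a convex problem. Here the number of parameters need not depend on the graph except through the width, and the memory is consumed by message passing. The proof for the explicit network combines the differential forms method of Ax (1971) with the idea of measuring communication by ranks of derivatives (Abelson, 1980).

## 3 Preliminaries

Sections 3.1 and 3.2 fix the notation and the networks. Section 3.3 defines the algorithms.

### 3.1 Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes and adjacency matrix $\mathbf A$. The closed neighborhood of a node or set $X$ is $\overline{\mathcal N}(X)$. We write $\mathrm{cut}(M)$ for the least number of edges cut by a partition of $\mathcal V$ into parts of size at most $M$.

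The submatrix of $\mathbf P$ with rows $X$ and columns $Y$ is $\mathbf P[X,Y]$. Norms are Euclidean or operator norms, and $[L]=\{1,\dots,L\}$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 3.2 Graph Neural Networks

A message passing GNN with parameters $\theta\in\mathbb R^p$ computes embeddings in $\mathbb R^d$ by

$$
\mathbf h_i^l=u^l_\theta(\mathbf h_i^{l-1},\mathbf m_i^{l-1},\mathbf x_i),\qquad
\mathbf m_i^{l-1}=\sum_{j\in\overline{\mathcal N}(i)}\mathbf h_j^{l-1},\qquad l\in[L].
\tag{1}
$$

Here $\mathbf h_i^0=\mathbf x_i$, the features are fixed and distinct, and layers may share parameters. For a known set $\mathcal V'$ of labeled nodes, the objective is $\mathcal L(\theta)=|\mathcal V'|^{-1}\sum_{i\in\mathcal V'}\ell_\theta(\mathbf h_i^L,y_i)$.

We also consider the graph convolutional network (GCN) with GELU activation $\sigma(z)=z\Phi(z)$:

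$$
\mathbf z_i^l=\mathbf W^l\sum_j\widetilde{\mathbf A}_{ij}\mathbf h_j^{l-1},\qquad
\mathbf h_i^l=\sigma(\mathbf z_i^l),\qquad
\mathcal L=\frac1{2n}\sum_i(\mathbf w^\top\mathbf h_i^L-y_i)^2.
\tag{2}
$$

The fixed matrix $\widetilde{\mathbf A}$ has the same support as $\mathbf A+\mathbf I$, and no two of its rows agree up to sign. The usual normalization has this property whenever the closed neighborhoods are distinct.

### 3.3 Algorithms with Bounded Memory

An algorithm has a device state and an unbounded, initially empty host. Each instruction makes one *call* or one *load* from the host. It may then compute and write to the host at no cost. We bound three resources in the worst case:

- $S$, the size of the device state between instructions;
- $H$, the total number of loads, which we call the *history*;
- $T$, the total number of calls.

**Training algorithms.** For networks (1), the state has $S$ bits and a load returns one bit. A call specifies a layer, a node and any point $(\theta,\mathbf h,\mathbf m)$. It returns the value and all derivatives of that update function at the point. The function $\ell$ is accessed in the same way.

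The next instruction, the state update and the final output are given by arbitrary rules. Besides the state and the current answer, these rules may use the graph, features, labels, a free random string and the number of calls so far.

**Elementary programs.** For networks (2), the state has $S$ numbers and a load returns one number. The input $\xi$, consisting of all features, weights and labels, can be read for free. A call evaluates $\Phi$ at one point.

The free operations, over $\mathbb C$, are constants, arithmetic, exponentials, logarithms of nonzero numbers and simple roots of polynomials. The program may branch on comparisons. It is a possibly infinite binary decision tree with finite runs, and its position in the tree costs no memory. This model includes $\sigma'$ and automatic differentiation.

## 4 Message Passing in Time Windows

Section 4.1 measures the messages missing from a part of a computation. Section 4.2 turns this measure into a tradeoff.

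### 4.1 Missing Messages and Rank Formulation

A *layered system* consists of sets of units $\mathcal U_1,\dots,\mathcal U_L$ and matrices $\mathbf J^l$, $2\le l\le L$, with rows $\mathcal U_l$ and columns $\mathcal U_{l-1}$. The row of a unit lists its aggregation coefficients. Define

$$
\rho_l(U,U')=\operatorname{rank}\mathbf J^l[U,\mathcal U_{l-1}\setminus U'].
$$

Consider a run in which each call evaluates at most one unit. A *window* $I$ is an interval of instructions. Let $U_l(I)$ be the set of layer-$l$ units evaluated in it. The *missing rank* of $I$ is

$$
\rho(I)=\sum_{l=2}^L\rho_l\big(U_l(I),U_{l-1}(I)\big).
$$

For a mini-batch step, this counts the independent messages that must be compensated. The definition also applies to algorithms that have no mini-batches.

For $\kappa\ge\Lambda>1$, we call the system *$(m,\Lambda,\kappa)$-expanding* if, for all $l$ and $U$,

$$
\kappa\,\rho_l(U,U')\ge\Lambda|U|-|U'|\qquad\text{whenever }|U'|\le m/4.
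\tag{3}
$$

### 4.2 From Missing Rank to Recomputation

In an expanding system, each deep unit must be paid for by incoming information or by exponentially many calls. Appendix B.1 proves the following statement.

**Theorem 1.** *Consider a run with at most $T$ calls on an $(m,\Lambda,\kappa)$-expanding system. Suppose that it is divided into $P$ consecutive phases and that $\rho(I)\le s$, with $s\ge1$, for every window inside a phase. Put $q=\lceil2\kappa s/(\Lambda-1)\rceil$. Let $\nu\ge1$ and $b\ge2$ be integers with*

$$
b\le\min\left\{\Big(\frac{\Lambda+1}2\Big)^{\nu},\ \frac m{4q}\right\}.
$$

*Then, for every integer $j\ge0$, the number of distinct units evaluated in layers above $j$ is at most*

$$
\Big(\frac32+\frac1{\Lambda-1}\Big)\Big(qP+2T\,b^{-\lfloor j/\nu\rfloor}\Big).
$$

## 5 Hidden Message Construction

We now construct the networks for the training bound. The objective has $K=\Theta(\varepsilon^{-2})$ hidden directions. Each direction is revealed only by a forward pass through its own random embeddings. The objective itself does not depend on those embeddings, so its smoothness does not deteriorate with depth.

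Fix a smooth radial cutoff $\psi$ with values in $[0,1]$, equal to $1$ for $\|z\|\le1$ and to $0$ for $\|z\|\ge3/2$. We use the same profile in all dimensions. Let $K$ be a power of two. The absolute constants $c_0,C_0,\beta$, the integer $p_0$ and the labeled set $\mathcal V'$ are chosen in Appendix B.

**The objective.** Let $\Psi(a)=0$ for $a\le1/2$ and $\Psi(a)=\exp(1-(2a-1)^{-2})$ otherwise. The chain of Carmon et al. (2020) is

$$
F(t)=\sum_{k=1}^K\lambda(t_{k-1},t_k),\qquad
\lambda(a,a')=\sqrt{2\pi e}\,\big[\Psi(-a)\Phi(-a')-\Psi(a)\Phi(a')\big],
$$

with $t_0=1$. Note that $\lambda(a,\cdot)=0$ for $|a|\le1/2$.

Let $\mathbf b_1,\dots,\mathbf b_K\in\mathbb R^p$ be supported on disjoint blocks of $p_0$ coordinates, with independent uniform entries $\pm p_0^{-1/2}$. Put

$$
\vartheta=\sqrt K\theta,\qquad t_k=\langle\mathbf b_k,\vartheta\rangle,\qquad
R=C_0\sqrt K,\qquad Q(\vartheta)=\frac R5\sqrt{R^2+\|\vartheta\|^2}.
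$$

The network will have the objective

$$
\mathcal L(\theta)=\frac{c_0}K\big[\psi(\vartheta/R)F(t)+Q(\vartheta)\big].
\tag{4}
$$

**The gates.** Let $\hat t_k=t_k(1-\psi(16t_k))$ and $\hat t_{\ge k}=(\hat t_k,\dots,\hat t_K)$. Define

$$
\begin{aligned}
f_k(t)&=\psi(16\hat t_{\ge k})\big[\lambda(t_{k-1},t_k)-\lambda(t_{k-1},0)\big],\\
g_k(t)&=\big(1-\psi(4\hat t_{k-1})\big)\,\psi(8\hat t_{\ge k}).
\end{aligned}
$$

On the support of $g_k$ we have $|\hat t_{k-1}|\ge1/4$ and $\|\hat t_{\ge k}\|\le3/16$. These supports are therefore pairwise disjoint. On the support of $f_k$ we have $|\hat t_{k-1}|\ge1/2$ and $\|\hat t_{\ge k}\|\le3/32$, so $g_k=1$ there.

**The network.** Put $L'=L-\log_2K$ and suppose that $L'\ge2$. A unit is a triple $v=(k,i,l)\in[K]\times\mathcal V'\times[L']$. We call $k$ its *stage* and $l$ its *level*. For $l<L'$, draw independent uniform *codes* $\mathbf r_v\in\{0,d^{-1/2}\}^d$. For $l\ge2$, define the *key* $\mathbf a_v$ and its test function by

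$$
\mathbf a_{k,i,l}=\sum_{j\in\overline{\mathcal N}(i)\cap\mathcal V'}\mathbf r_{k,j,l-1},\qquad
\chi_v(\mathbf m)=\psi\big((\mathbf m-\mathbf a_v)/\beta\big).
$$

All updates vanish at nodes outside $\mathcal V'$. At $i\in\mathcal V'$ they are, in order,

$$
\begin{array}{ll}
\text{level }1: & K^{-1}\psi\big(\vartheta/(2R)\big)\sum_k g_k(t)\,\mathbf r_{k,i,1},\\[3pt]
\log_2K\text{ doubling layers}: & 2\mathbf h,\\[3pt]
\text{levels }1<l<L': & \sum_k\chi_{k,i,l}(\mathbf m)\,\mathbf r_{k,i,l},\\[3pt]
\text{level }L': & \frac{c_0}K\psi(\vartheta/R)\Big[F(t)-\sum_kf_k(t)\big(1-\chi_{k,i,L'}(\mathbf m)\big)\Big]\mathbf e_1.
\end{array}
\tag{5}
$$

The loss is $\ell_\theta(\mathbf h,y)=h_1+c_0Q(\vartheta)/K$.

A true forward pass supplies the correct key whenever it matters. Without that key, subtracting $f_k$ removes the dependence on the next hidden direction.

## 6 Theoretical Analysis

Theorem 2 concerns training and Theorem 3 concerns the explicit GCN. Theorem 4 sharpens both on regular graphs. The proofs are in Appendix B.

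**Assumption 1.** Every closed neighborhood has at most $D$ nodes, and $\mathrm{cut}(M)\ge\delta n$ for some integer $M\ge1$ and some $\delta>0$.

For a family of bounded-degree expanders, this holds with $M=\lfloor n/2\rfloor$ and constant $\delta$. In general, it says only that clusters of size $M$ must discard many messages.

**Assumption 2.** (1) The functions $u^l$ and $\ell$ are smooth. Their first and second derivatives in $(\theta,\mathbf h,\mathbf m)$, and the embeddings in layers $1,\dots,L$, have norm at most $\gamma$. (2) The gradient $\nabla\mathcal L$ is $1$-Lipschitz and has norm at most $1$, and $\mathcal L(0)-\inf\mathcal L\le1$.

Here $\gamma>1$ is a sufficiently large absolute constant. These are conditions of the kind used to analyze LMC.

In the next two theorems, $c,C>0$ and $B>1$ depend only on $D$ and $\delta$.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $0<\varepsilon\le c$, $d\ge C\log(nL/\varepsilon)$ and $p\ge Cd\varepsilon^{-4}$. Consider a training algorithm with $d\le S\le cMd$ and $T\le2^{d/8}$. Suppose that its output satisfies $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon$ for every network (1) on $\mathcal G$ that obeys Assumption 2. Then, for every integer $j\ge0$,*

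$$
\frac{Md}{\varepsilon^2}\Big(L-j-C\log\frac M\varepsilon\Big)\le C\big(H+d\,T\,B^{-j}\big).
\tag{6}
$$

In particular, let $L\ge4C\log(M/\varepsilon)$ and take $j=\lfloor L/2\rfloor$. Every successful algorithm with this memory then satisfies

$$
H=\Omega\Big(\frac{MdL}{\varepsilon^2}\Big)\qquad\text{or}\qquad
T\ge\min\Big\{\Omega\Big(\frac{ML}{\varepsilon^2}B^{L/2}\Big),\ 2^{d/8}\Big\}.
$$

The factor $\varepsilon^{-2}$ shows that the cost cannot be paid once and then amortized over training.

The next theorem uses no black box and holds for every width and depth.

**Theorem 3.** *Suppose that Assumption 1 holds. Consider an elementary program with $1\le S\le cMd$. Suppose that it outputs the loss of the GCN (2), or the derivative $\partial\mathcal L/\partial w_1$, exactly on a nonempty open set of real inputs. Then, for every integer $0\le j<L$,*

$$
nd\,(L-j)\le C\big(H+T\,B^{-j}\big).
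\tag{7}
$$

Thus $H=0$ forces $T=\Omega(nd\,B^{L-1})$. If instead $T\le nd\,L^{O(1)}$, then $H=\Omega(ndL)$ for large $L$.

**Theorem 4.** *Let $\mathcal G$ be $(D-1)$-regular with $D\le n/4$, and let $\widetilde{\mathbf A}=(\mathbf A+\mathbf I)/D$. Suppose that $\|\widetilde{\mathbf A}-\mathbf 1\mathbf 1^\top/n\|\le\sqrt{5/D}$ and that*

$$
B:=\Big\lfloor\min\Big\{\frac D{40},\ \frac{nd}{1080\,S}\Big\}\Big\rfloor\ge2.
$$

*With these hypotheses in place of Assumption 1 and $S\le cMd$, Theorems 2 and 3 hold with $M=n$, this value of $B$, and absolute constants $c,C$.*

For fixed $\Delta\ge3$, the nontrivial eigenvalues of a random $\Delta$-regular graph have absolute value at most $2\sqrt{\Delta-1}+o(1)$ with probability tending to one (Friedman, 2008). Since $(2\sqrt{D-2}+1)^2\le9D/2$, almost all regular graphs satisfy the spectral hypothesis.

## 7 Comparison with Existing Methods

The following table gives upper bounds for three implementations of gradient descent under Assumption 2. Appendix A derives them. Memory and history in the table count real numbers.

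| Strategy | Device memory | History | Calls |
|---|---|---|---|
| Full batch | $O(p+ndL)$ | $0$ | $O(nL\varepsilon^{-2})$ |
| Offloading | $O(p+d)$ | $O(DndL\varepsilon^{-2})$ | $O(nL\varepsilon^{-2})$ |
| Recursion | $O(p+Ld)$ | $0$ | $O(nLD^L\varepsilon^{-2})$ |

**The tradeoff is nearly attained.** On bounded-degree expanders, Theorem 2 matches the history in the second row up to constants and word length. Under Theorem 4 with $S=O(nd/D)$, the base $D$ in the third row is optimal up to a constant factor. Appendix A also gives programs that interpolate between history and recomputation as in (7).

**History cannot be compressed away.** An epoch of LMC loads $O(DndL)$ numbers. On expanders, any convergent method that avoids explosion needs the traffic of $\Omega(\varepsilon^{-2})$ such epochs, up to word length. This covers sketches, caches and learned predictors. Compensation rules computed from the graph and features alone are free in our model, so they cannot replace history either. Guarantees without history need further structure, such as message invariance.

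**Limitations.** Theorem 2 is a worst-case statement over update functions with Lipschitz constant greater than one. Theorem 3 concerns exact computation with GELU. Neither covers approximate training of a fixed ReLU architecture. We do not claim that the iteration bound of LMC is optimal, and we have not optimized the constants.

## 8 Conclusion

When a bounded-degree graph does not split into clusters near the size of the device, general GNN training must either load history for a constant fraction of the layers or suffer neighbor explosion. The cost recurs $\Omega(\varepsilon^{-2})$ times, and the same tradeoff governs exact computation of a standard GCN. In this sense, the historical values used by GAS and LMC are a necessary resource.

## Appendix A Computational Complexity

**Training.** Under Assumption 2, a gradient step of size $1$ decreases $\mathcal L$ by at least $\|\nabla\mathcal L\|^2/2$. Hence $O(\varepsilon^{-2})$ gradients suffice. Ordinary backpropagation gives the first row of the table.

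For the second row, process each layer node by node and keep the forward and backward messages on the host. Each node and layer needs $O(Dd)$ loads and $O(1)$ calls.

For the third row, traverse the unrolled tree of each labeled node depth first, with $O(d)$ numbers per level. An embedding in layer $l$ costs $O(D^l)$ calls. In the backward traversal, recompute the inputs of the current update, add its contribution to the gradient, and recurse on its children. The cost satisfies $T_l\le D\,T_{l-1}+O(D^l)$, so $T_L=O(LD^L)$.

**The GCN loss.** Fix $0\le j<L$. Compute layer $j+1$ by recursion, and compute each later layer from its predecessor on the host. Accumulate the loss while producing the last layer. This gives

$$
S=O(Ld),\qquad H\le D\,nd\,(L-j-1),\qquad T\le nd\,(2D^j+L).
$$

If $\mathrm{cut}(M)=0$, processing one component at a time gives $S=O(Md)$, $H=0$ and $T=ndL$. Thus a hypothesis such as Assumption 1 is needed.

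## Appendix B Detailed Proofs

### B.1 Proof of Theorem 1: from missing rank to recomputation

Consider a window inside a phase, and write $n_l=|U_l(I)|$. Suppose that $l\ge2$ and $n_l\ge q$. If $n_{l-1}\le m/4$, then (3) gives

$$
n_{l-1}\ge\Lambda n_l-\kappa s\ge\frac{\Lambda+1}2\,n_l.
$$

So in all cases $n_{l-1}\ge\min\{\frac{\Lambda+1}2n_l,\ m/4\}\ge q$. For $l>\nu$, iteration gives $n_{l-\nu}\ge bq$.

We can therefore split the window into $b$ consecutive windows, each evaluating at least $q$ distinct units of layer $l-\nu$. By induction on $l$, a window with $n_l\ge q$ contains at least $q\,b^{\lfloor(l-1)/\nu\rfloor}$ calls.

Let $T_0=q\,b^{\lfloor j/\nu\rfloor}\ge2$. Split the phases into at most $P+2T/T_0$ pieces with fewer than $T_0$ calls each. In every piece, $n_l<q\le m/4$ for all $l>j$. Summing (3) over $l\ge j+2$ gives

$$
\kappa s\ge\sum_{l\ge j+2}(\Lambda n_l-n_{l-1})\ge(\Lambda-1)\sum_{l\ge j+2}n_l-q.
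$$

Hence $\sum_{l>j}n_l\le q+q/2+q/(\Lambda-1)$. Multiplying by the number of pieces proves the theorem. ∎

### B.2 Expansion of the aggregation matrices

The first lemma is a standard peeling argument.

**Lemma 1.** *Under Assumption 1, put $\alpha=\delta/(2D)$. There is a set $\mathcal V'$ of at least $\delta n/D$ nodes such that $|\overline{\mathcal N}(X)\cap\mathcal V'|\ge(1+\alpha)|X|$ for all $X\subseteq\mathcal V'$ with $|X|\le M$.*

*Proof.* Repeatedly remove a nonempty set $X$ of at most $M$ nodes that has at most $\delta|X|/2$ edges to the other remaining nodes. Let $\mathcal V'$ be what is left when no such set exists.

The removed sets and the singletons of $\mathcal V'$ form a partition that cuts at most $\delta n/2+D|\mathcal V'|/2$ edges. Thus $|\mathcal V'|\ge\delta n/D$. Each nonempty $X\subseteq\mathcal V'$ of size at most $M$ has more than $\delta|X|/2$ edges to $\mathcal V'\setminus X$, and hence at least $\alpha|X|$ neighbors there. ∎

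We use this set $\mathcal V'$ for Theorems 2 and 3. Note that $\alpha\le1$ and $M<n$.

**Lemma 2.** *Let $\mathbf P$ have the support of $(\mathbf A+\mathbf I)[\mathcal V',\mathcal V']$.*

1. *The system $\mathbf J^l=\mathbf I_K\otimes\mathbf P$ is $(M,1+\alpha/2,2D)$-expanding.*
2. *If $\mathbf W^l$ is a $d\times d$ matrix of indeterminates, the system $\mathbf J^l=\mathbf P\otimes\mathbf W^l$ is $(Md,1+\alpha/2,2D)$-expanding.*

*Proof.* Put $r(X,Y)=\operatorname{rank}\mathbf P[X,\mathcal V'\setminus Y]$. A row basis meets every nonzero column, and each row has at most $D$ nonzero entries. Therefore

$$
D\,r(X,Y)\ge\max\{0,\ |\overline{\mathcal N}(X)\cap\mathcal V'|-|Y|\}.
$$

We claim that for all $X,Y\subseteq\mathcal V'$,

$$
2D\,r(X,Y)\ge|X|-|Y|+\alpha|X|\Big(1-\frac{|Y|}M\Big).
\tag{8}
$$

For $|X|\le M$, this follows from Lemma 1. For $|X|>M$, we have $Dr\ge|X|-|Y|\ge|X|(1-|Y|/M)$. Since $r\ge0$ and $\alpha\le1$, we also have $Dr\ge\alpha|X|(1-|Y|/M)$. Adding this to $Dr\ge|X|-|Y|$ proves (8).

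Part 1 follows by summing (8) over the $K$ diagonal blocks.

For part 2, let $U_a,U'_a\subseteq\mathcal V'$ be the slices of $U,U'$ in channel $a$. Specializing $\mathbf W^l$ cannot increase rank. Specialize it to each of the $d$ cyclic permutation matrices and average. This gives

$$
\rho_l(U,U')\ge\frac1d\sum_{a,a'\in[d]}r(U_a,U'_{a'}).
\tag{9}
$$

By (8), $2D\rho_l(U,U')\ge|U|-|U'|+\alpha|U|(1-|U'|/(Md))$, which implies (3). ∎

### B.3 Proof of Theorem 2: training

**Constants.** Choose $\beta>0$ so that, for every $d$, a ball of radius $4\beta$ contains at most $2^{d/8}$ points of $d^{-1/2}\mathbb Z^d$. To see that this is possible, note that two such points differ by $d^{-1/2}$ times an integer vector of $\ell_1$-norm at most $a=\lfloor64\beta^2d\rfloor$. There are at most $2^a\binom{d+a}a$ such vectors, which is at most $2^{d/8}$ for a small absolute $\beta$.

Call the codes *separated* if $\|\mathbf a_{k,i,l}-\mathbf a_{k',i,l}\|>4\beta$ for all $i$, all $l\ge2$ and all $k\ne k'$. Given all codes other than $\mathbf r_{k,i,l-1}$, the key $\mathbf a_{k,i,l}$ is uniform on $2^d$ lattice points. Hence

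$$
\Pr(\text{the codes are not separated})\le nLK^2\,2^{-7d/8}.
\tag{10}
$$

**Lemma 3.** *There are absolute constants $C_0,c_0,\gamma$ with the following property. For separated codes, the network (5) has objective (4) and satisfies Assumption 2. Moreover,*

$$
\|\nabla\mathcal L(\theta)\|\ge\frac{4c_0}{5\sqrt K}\qquad\text{if }|t_K|<1\text{ or }\|\vartheta\|\ge R.
$$

*Proof.* Suppose that $\psi(\vartheta/R)f_k(t)\ne0$. Then $\psi(\vartheta/(2R))g_k(t)=1$ and all other gates $g_{k'}$ vanish. After the doubling layers, the embedding of $i\in\mathcal V'$ is $\mathbf r_{k,i,1}$. By separation and induction, its embedding at each level $1<l<L'$ is $\mathbf r_{k,i,l}$. Its last message is therefore $\mathbf a_{k,i,L'}$. Thus every subtracted term in (5) vanishes on the true forward pass, which proves (4).

The function $\lambda$ and its first two derivatives are bounded, and $\nabla^2F$ is tridiagonal. Hence

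$$
|F|=O(K),\qquad\|\nabla F\|=O(\sqrt K),\qquad\|\nabla^2F\|=O(1).
$$

The vectors $\mathbf b_k$ are orthonormal, so the same bounds hold for $\psi(\vartheta/R)F(t)$ as a function of $\vartheta$, uniformly over $C_0\ge1$. For $\|\vartheta\|\ge R$ we have $\|\nabla Q\|\ge R/8$. Fix $C_0$ large enough that the bracket in (4) has $\vartheta$-gradient of norm at least $1$ in this region.

Now suppose that $\|\vartheta\|<R$ and $|t_K|<1$. Take the first $k\ge1$ with $|t_k|<1$. All terms in $-\partial_kF$ are nonnegative, and one of them is $\Psi(|t_{k-1}|)e^{(1-t_k^2)/2}>1$. Also $|\langle\mathbf b_k,\nabla Q\rangle|\le|t_k|/5$. The bracket therefore has gradient of norm at least $4/5$. Rescaling gives the stated bound.

The function $Q$ is minimized at $0$, with $\|\nabla Q\|\le R/5$ and $\|\nabla^2Q\|\le1/5$. A small absolute $c_0$ thus ensures part (2) of Assumption 2.

The functions $f_k,g_k,\chi_v$ and their first two derivatives are bounded by absolute constants. In each sum over $k$ in (5), the summands have disjoint supports. Codes have norm at most $1$. Each derivative in $\theta$ contributes a factor $\sqrt K$, which the prefactor $1/K$ absorbs up to second order. Together with the bounds on $F$ and $Q$, this proves part (1). ∎

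Let $K$ be the largest power of two with $c_0/\sqrt K\ge5\varepsilon$. Then $K=\Theta(\varepsilon^{-2})$, and the gradient bound in Lemma 3 is at least $4\varepsilon$. The hypothesis on $d$ gives $K\le2^{d/8}$. We may assume $L'\ge2$, since otherwise the left side of (6) is negative.

**Evaluating a unit.** A call at node $i$ and level $l\ge2$ *evaluates* $(k,i,l)$ if $\|\mathbf m-\mathbf a_{k,i,l}\|\le2\beta$. A call at node $i$ and level $1$ evaluates $(k,i,1)$ if $t\in\operatorname{supp}g_k$.

For separated codes, a call evaluates at most one unit. Given the directions $\mathbf b_k$, the answer is determined by the call together with the identity, key and code of that unit, if there is one. The levels form a layered system with $\mathbf J^l=\mathbf I_K\otimes(\mathbf A+\mathbf I)[\mathcal V',\mathcal V']$.

**Lemma 4.** *Put $s=\lceil4S/d\rceil$. Except with probability $2\cdot2^{-d/2}$, if the codes are separated, then every window with at most $S$ loads has missing rank at most $s$, and the whole run has missing rank zero.*

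*Proof.* Fix the directions and the random string. Arrange the codes as the rows of a matrix with $N_0$ rows. Each key and each code is a known linear combination of these rows. Denote the coefficient vectors in $\mathbb Q^{N_0}$ by $J_v$ and $e_v$. Set $J_v=0$ at level $1$ and $e_v=0$ at level $L'$.

Scan a window while maintaining a subspace $\mathcal F$, initially zero. When a call evaluates $v$, call it a *surprise* if $J_v\notin\mathcal F$. Whether or not it is a surprise, add first $J_v$ and then $e_v$ to $\mathcal F$. At the end,

$$
\dim\mathcal F=\sum_{l<L'}|U_l(I)|+\rho(I).
$$

The vectors $e_v$ account for at most the first sum. So the window has at least $\rho(I)$ surprises.

Suppose that the codes are separated and that some window with at most $S$ loads has at least $s+1$ surprises. We encode the code matrix. First record:

- the number of earlier calls and the initial state of the window;
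- its loaded bits, padded to length $S$;
- for each of its first $s+1$ surprises, the call number, the stage, and the index of the key among the lattice points within $2\beta$ of the queried message.

A decoder can now replay the window while maintaining the values of all combinations in $\mathcal F$. At a listed surprise, it recovers the unit and its key from the record. At any other call of level at least $2$, an evaluated unit must have $J_v\in\mathcal F$. The decoder knows the keys of all such units, so it can test which one, if any, is evaluated. At level $1$, the evaluated unit is determined by the fixed directions.

When the decoder needs a code with $e_v\notin\mathcal F$, we append that code to the record. It can then answer the call. After the last listed surprise, we append further codes in a fixed order, skipping those already determined, until $\mathcal F=\mathbb Q^{N_0}$.

Each recorded key or code increases $\dim\mathcal F$ by one. Exactly $N_0-s-1$ codes are therefore recorded, and the record determines the matrix. There are $2^{dN_0}$ equally likely matrices, so the event has probability at most

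$$
T\,2^{2S}\big(TK\,2^{d/8}\,2^{-d}\big)^{s+1}\le2^{d/8+2S-5d(s+1)/8}\le2^{-d/2}.
$$

For the whole run, the decoder knows the initial state and can simulate the host. The same encoding, stopped at the first surprise, bounds the probability of separated codes with any surprise by $TK\,2^{-7d/8}\le2^{-d/2}$. ∎

**Lemma 5.** *For a suitable $p_0=O(Kd)$, the following holds except with probability $2^{-d/2}$. If some stage has no evaluated unit at level $L'$, then the output satisfies $|t_K|<1$ or $\|\vartheta\|\ge R$.*

*Proof.* Fix the codes and the random string. For each $k$, let $\mathcal O_k$ be the oracle obtained from (5) by replacing $t_k,\dots,t_K$ with zero. The run against $\mathcal O_k$ is independent of $\mathbf b_k,\dots,\mathbf b_K$.

Consider a query or the output of that run with $\|\vartheta\|\le3R$. For each $k'\ge k$, Hoeffding's inequality gives

$$
\Pr\big(|\langle\mathbf b_{k'},\vartheta\rangle|\ge1/16\big)\le2\exp\Big(-\frac{p_0}{512(3R)^2}\Big)\le2^{-d}
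$$

for a suitable $p_0=O(Kd)$. The union of these events over all $k$, $k'$ and points has probability at most $K^2(T+1)2^{-d}\le2^{-d/2}$. Assume that none occurs.

We compare $\mathcal O_k$ with the true oracle near a query of this run. Only levels $1$ and $L'$ involve $t$, and both vanish near the query if $\|\vartheta\|>3R$. Otherwise $|t_{k'}|<1/16$ for all $k'\ge k$, and near the query:

- $\hat t_{\ge k}=0$, so no gate $g_{k'}$ and no $f_{k'}$ with $k'<k$ depends on $t_k,\dots,t_K$;
- $f_{k'}=0$ for all $k'>k$;
- $F(t)-f_k(t)=F(t_1,\dots,t_{k-1},0,\dots,0)$.

The two oracles therefore give the same answer unless the call evaluates some $(k,i,L')$. If the true run makes no such call, the two runs coincide by induction. Their common output has $|t_K|<1/16$ or $\|\vartheta\|>3R$. ∎

**Completion of the proof.** The construction uses $Kp_0=O(d\varepsilon^{-4})$ parameters. For separated codes, Lemma 3 and Markov's inequality show that the output has gradient norm below $4\varepsilon$ with probability at least $3/4$. The exceptional probabilities in (10) and Lemmas 4 and 5 sum to less than $1/4$. Fix a successful run outside these exceptions.

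By Lemmas 3 and 5, each stage $k$ has an evaluated unit $(k,i,L')$. The whole run has missing rank zero, so every input of an evaluated unit is also evaluated. At level $l$, the evaluated units of stage $k$ thus include the ball of radius $L'-l$ about $i$ in the graph induced on $\mathcal V'$. By Lemma 1, this ball has at least $M$ nodes once its radius reaches $r_0=\lceil\log_{1+\alpha}M\rceil$. At least $KM(L'-r_0-j)$ distinct units are therefore evaluated above level $j$.

Cut the run after every $S$-th load. This gives $P\le1+H/S$ phases, in which all windows have missing rank at most $s\le5S/d$. Apply Theorem 1 with Lemma 2(1), $b=2$ and $\nu=\lceil\log_{1+\alpha/4}2\rceil$. Here $q=O(S/d)$, so $M\ge8q$ when $c$ is small enough. With $B=2^{1/\nu}$, we obtain

$$
KM(L'-r_0-j)\le C'\Big(\frac{S+H}d+T\,B^{-j}\Big),
$$

where $C'$ depends only on $D$ and $\delta$. Finally, $K=\Theta(\varepsilon^{-2})$ and $\log_2K+r_0=O(\log(M/\varepsilon))$. The term $S/d\le M$ is absorbed into the logarithmic term. This proves (6). ∎

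### B.4 Proof of Theorem 3: the explicit GCN

We replace the counting argument of Lemma 4 by a dimension argument.

**Reduction to a single path.** Each input follows one of countably many finite paths. Divisors and arguments of logarithms are nonzero, and roots are simple. Hence the values along the path extend holomorphically, with these properties preserved, to a polydisc that contains the input and has rational real center and rational radius.

For each path and polydisc there are only countably many choices of branches. One choice therefore agrees with the actual run on a set of real inputs that is not Lebesgue null. Its output agrees with the target on that set, and so on the whole polydisc. Fix this path, polydisc and choice of branches.

**Differentials.** Let $\mathbb K$ be the field of meromorphic functions on the polydisc. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$, with universal derivation $\mathrm d$. We use the standard fact that elements of $\mathbb K$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $\mathbb K$.

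For holomorphic $x$, define

$$
\omega(x)=e^{-x}\,\mathrm d(e^x)-\mathrm dx,\qquad
\eta(x)=\mathrm d(\Phi(x))-\varphi(x)\,\mathrm dx.
$$

These forms need not vanish, because $\mathrm d$ respects only algebraic relations. Both vanish for constant $x$. The map $\omega$ is additive, and $\eta(-x)=-\eta(x)$. Since the exponential function is not algebraic, $\omega(x)\ne0$ for nonconstant $x$.

Let $E_0$ be the $\mathbb K$-span of all $\omega(x)$. Let $E$ be the span of $E_0$ and the differentials $\mathrm d\xi_a$ of the input coordinates. Bars denote classes in $\Omega/E$. If $f$ is obtained from $\xi$ and $f_1,\dots,f_r$ by free operations, then

$$
\bar{\mathrm d}f\in\operatorname{span}_{\mathbb K}\{\bar{\mathrm d}f_1,\dots,\bar{\mathrm d}f_r\}.
\tag{11}
$$

For arithmetic and simple roots, this follows by differentiating the defining equation. For exponentials and logarithms, it follows from $\omega(x)\in E$.

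**Lemma 6.** *If $x_1,\dots,x_r$ are nonconstant holomorphic functions with $x_i\ne\pm x_j$ for $i\ne j$, then $\bar\eta(x_1),\dots,\bar\eta(x_r)$ are linearly independent over $\mathbb K$.*

*Proof.* Put

$$
\omega_i=\omega(-x_i^2/2)=\frac{\mathrm d(\varphi(x_i))}{\varphi(x_i)}+x_i\,\mathrm dx_i,\qquad
\zeta_i=\eta(x_i)-\Phi(x_i)\,\omega_i.
$$

Each coordinate derivative $\partial$ induces a contraction $f\,\mathrm dg\mapsto f\,\partial g$ and a Lie derivative $\mathfrak L(f\,\mathrm dg)=(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$. We also use the exterior derivative $\mathrm d(f\,\mathrm dg)=\mathrm df\wedge\mathrm dg$. Direct calculation gives

$$
\mathfrak L\omega(x)=0,\qquad\mathrm d\omega(x)=0,\qquad
\mathfrak L\eta(x_i)=\partial(\Phi(x_i))\,\omega_i,
$$

and

$$
\mathfrak L\zeta_i=0,\qquad\mathrm d\zeta_i=\omega_i\wedge\zeta_i.
\tag{12}
$$

Suppose that the lemma fails, and pass to a minimal dependent subfamily. Then $\tau:=\sum_ic_i\zeta_i\in E$ with $c_1=1$, while $\zeta_2,\dots,\zeta_r$ are independent modulo $E$. The contractions kill all $\zeta_i$ and all $\omega(x)$, and they separate the $\mathrm d\xi_a$. Hence $\tau\in E_0$.

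Write $\tau$ as a combination of linearly independent forms $\omega(x)$ and apply each $\mathfrak L$. Independence modulo $E$ shows that every $c_i$ is constant. It then follows that the coefficients of $\tau$ are constant. Thus $\mathfrak L\tau=0$ and $\mathrm d\tau=0$.

Apply the exterior derivative to the relation and substitute $\zeta_1=\tau-\sum_{i\ge2}c_i\zeta_i$. By (12),

$$
\omega_1\wedge\tau+\sum_{i\ge2}c_i(\omega_i-\omega_1)\wedge\zeta_i=0.
$$

The forms $\zeta_2,\dots,\zeta_r$ are independent modulo $E_0$, and every $c_i$ is nonzero by minimality. Therefore $\omega_i=\omega_1$ for all $i$, and $\omega_1\wedge\tau=0$.

It follows that $x_i^2=x_1^2+a_i$ for constants $a_i$, with $a_1=0$ and $a_i\ne0$ for $i\ge2$. Also $\tau=c_*\omega_1$, and $c_*$ is constant because $\mathfrak L\tau=0$. Define

$$
t=\frac{x_1^2}2,\qquad f=\frac{c_*+\sum_ic_i\Phi(x_i)}{\varphi(x_1)}.
$$

Since $\mathrm dt=x_i\,\mathrm dx_i$ for all $i$, the relation $\sum_ic_i\zeta_i=c_*\omega_1$ becomes

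$$
\mathrm df=\Big(f+\sum_i\frac{c_ie^{-a_i/2}}{x_i}\Big)\mathrm dt.
$$

Thus $f$ is algebraic over $\mathbb C(t)$, and its derivative with respect to $t$ satisfies

$$
f'-f=\sum_i\frac{c_ie^{-a_i/2}}{x_i}.
\tag{13}
$$

Take a finite Galois extension of $\mathbb C(t)$ that contains $f$ and all $x_i$. Its group commutes with differentiation and acts on each $x_i$ by a character with values $\pm1$. For $i\ge2$, this character differs from that of $x_1$, since $(2t+a_i)/(2t)$ is not a square in $\mathbb C(t)$.

Project (13) onto the character of $x_1$. We obtain $f_1\in x_1\mathbb C(t)$ with $f_1'-f_1=1/x_1$. Writing $f_1=G(x_1)$ gives a rational function $G$ with

$$
G'(x)-xG(x)=1.
$$

This is impossible. At a finite pole of $G$, the pole of $G'$ cannot cancel. If $G$ is a nonzero polynomial, the left side has positive degree. And $G=0$ is not a solution. ∎

**Independence of the neurons.** A unit $v$ is now a node, a channel and a layer. Write $z_v$ and $h_v$ for its values, and put $\eta_v=\bar\eta(z_v)$. Let $\mathbf J^l=\widetilde{\mathbf A}\otimes\mathbf W^l$. From (2),

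$$
\bar{\mathrm d}h_v=\sigma'(z_v)\,\bar{\mathrm d}z_v+z_v\eta_v,\qquad
\bar{\mathrm d}z_v=\sum_{v'}\mathbf J^l_{vv'}\,\bar{\mathrm d}h_{v'},
\tag{14}
$$

where the second equation holds in layers $l\ge2$, and $\bar{\mathrm d}z_v=0$ in layer $1$.

We claim that the $z_v$ are nonconstant and pairwise distinct up to sign. In layer $1$, this follows from the hypothesis on the rows of $\widetilde{\mathbf A}$. Suppose that it holds through layer $l$. By Lemma 6 and the triangular form of (14), the $\bar{\mathrm d}h_v$ through layer $l$ are independent.

The rows of $\mathbf J^{l+1}$ are nonzero and distinct up to sign. So the $\bar{\mathrm d}z_v$ in layer $l+1$ are nonzero and distinct up to sign. They also lie outside the span of the $\bar{\mathrm d}h_{v'}$ in layers below $l$, which contains all earlier $\bar{\mathrm d}z_{v'}$. This proves the claim.

Consequently, $(\eta_v)_v$ and $(\bar{\mathrm d}h_v)_v$ are two bases of the same subspace. A call *evaluates* $v$ if its argument is identically $\pm z_v$. Each call evaluates at most one unit.

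**Lemma 7.** *A window with at most $S$ loads has missing rank at most $2S$. The whole run evaluates every unit.*

*Proof.* By Lemma 6, there is a linear map $\Pi$ on $\Omega/E$ that fixes every $\eta_v$ and kills $\bar\eta(x)$ whenever $x$ is not one of the functions $\pm z_v$.

Let $U$ be the set of units evaluated in the window $I$. Let $\mathcal R\subseteq\Omega/E$ be spanned by the differentials of its initial state and its loaded numbers, so $\dim\mathcal R\le2S$. By (11) and induction over the instructions, every value $f$ computed in the window satisfies

$$
\Pi\,\bar{\mathrm d}f\in\Pi\mathcal R+\operatorname{span}\{\eta_v:v\in U\}.
\tag{15}
$$

For $v\in U$, one of $\pm z_v$ is such a value, and $\Pi$ fixes $\bar{\mathrm d}z_v$. By (14), the right side of (15) therefore contains both $\bar{\mathrm d}z_v$ and $\bar{\mathrm d}h_v$. In the basis $(\bar{\mathrm d}h_v)_v$, these vectors span a space of dimension $|U|+\rho(I)$. The right side has dimension at most $|U|+2S$. Hence $\rho(I)\le2S$.

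For the whole run, loads only copy earlier values, so we may take $\mathcal R=0$. Its missing rank is therefore zero.

Let $f$ be the target, viewed as a polynomial in the last embeddings, $\mathbf w$ and the labels. Then $\Pi$ fixes $\bar{\mathrm d}f$. For the last-layer unit $v$ at node $i$ and channel $a$, the coefficient of $\eta_v$ in $\bar{\mathrm d}f$ is $z_v\,\partial f/\partial h_v$. For the two targets, $n\,\partial f/\partial h_v$ equals, respectively,

$$
w_a(\mathbf w^\top\mathbf h_i^L-y_i)\qquad\text{and}\qquad
w_ah^L_{i,1}+\mathbb 1_{\{a=1\}}(\mathbf w^\top\mathbf h_i^L-y_i).
$$

Neither function is identically zero. By (15), every last-layer unit is evaluated. Since the missing rank is zero and no $\mathbf J^l$ has a zero column, every unit is evaluated. ∎

**Completion of the proof.** Restrict the system to units at nodes of $\mathcal V'$. Passing to submatrices cannot increase missing rank. By Lemmas 1 and 7, at least $\delta nd(L-j)/D$ of these units are evaluated above layer $j$.

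Cut the run after every $S$-th load. Apply Theorem 1 with Lemma 2(2), $s=2S$, and the values of $b$, $\nu$ and $B$ from Appendix B.3. Here $q=O(S)$, so $Md\ge8q$ for small $c$. We obtain

$$
nd\,(L-j)\le C'\big(S+H+T\,B^{-j}\big).
$$

For small $c$ we also have $C'S\le nd/2$. Since $j<L$, this term is absorbed into the left side, which proves (7). ∎

### B.5 Proof of Theorem 4: the base of the explosion

Take $\mathcal V'=\mathcal V$ and put $\mu^2=5/D$. Let $\mathbf C=\widetilde{\mathbf A}[X,\mathcal V\setminus Y]$ have rank $r(X,Y)$. Then

$$
\mathbf C\mathbf C^\top\preceq\widetilde{\mathbf A}^2[X,X]\preceq\mu^2\mathbf I+\mathbf 1\mathbf 1^\top/n.
$$

Taking the trace against the projection onto the column space of $\mathbf C$ gives

$$
\|\mathbf C\|_F^2\le\mu^2\,r(X,Y)+|X|/n.
$$

On the other hand, the nonzero entries of $\widetilde{\mathbf A}$ equal $1/D$, so

$$
\begin{aligned}
D\|\mathbf C\|_F^2=|X|-\mathbf 1_X^\top\widetilde{\mathbf A}\mathbf 1_Y
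&\ge|X|-\frac{|X||Y|}n-\mu\sqrt{|X||Y|}\\
&\ge\frac34|X|-\frac{|X||Y|}n-\mu^2|Y|.
\end{aligned}
$$

Since $D\le n/4$, these bounds give

$$
5\,r(X,Y)\ge|X|\Big(\frac12-\frac{|Y|}n\Big)-\frac{5|Y|}D.
$$

Sum this over stages for the training system, or average it through (9) for the GCN. Both systems are then $(m,D/20,D)$-expanding, with $m=n$ and $m=nd$ respectively.

The hypothesis $B\ge2$ implies $D\ge80$. Thus $\Lambda\ge4$, $q\le54s$, and the prefactor in Theorem 1 is at most $2$. For training, $s\le5S/d$, and for the GCN, $s=2S$. In both cases $m/(4q)\ge nd/(1080S)$. Theorem 1 therefore applies with $\nu=1$ and $b=B$.

For training, $(\widetilde{\mathbf A}^t)_{ij}\ge1/n-\mu^t$ and $\mu\le1/4$. The graph thus has diameter $O(\log n)$, which replaces $r_0$ in Appendix B.3. This gives (6) with $M=n$ and absolute constants.

For the GCN, Theorem 1 gives

$$
nd\,(L-j)\le216(S+H)+4T\,B^{-j}.
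$$

Since $B\ge2$, we have $216S\le nd/10$, and (7) follows. ∎
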